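\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the classification of stable equilibria\\ in an attention economy model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When attention is limited, the quality of online content and the selectivity of its audience depend on each other. Chujyo, Okada, Yamamoto, Lim and Toriumi modeled this feedback by a piecewise-smooth replicator system on the unit square. By linearizing at eight candidate equilibria, they found three that can be stable: collapse, boundary and coexistence. Here we prove their classification without listing the equilibria and without linearizing. The boundary and coexistence equilibria are two cases of one formula, and one Lyapunov function of Volterra type treats both. One family of invariant rectangles shows that collapse is stable and that no other state with scarce high-quality content is. The proof covers all positive parameters with attention capacity below one, including the threshold values at which linearization is inconclusive. It also shows that, if either the search cost or the production cost strictly exceeds an explicit threshold, the system collapses from every initial state that contains both low-effort providers and passive consumers.
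\end{abstract}

\noindent\textbf{Keywords} Attention economy $\cdot$ Replicator dynamics $\cdot$ Lyapunov function

\section*{Introduction}

Online audiences can examine only a small part of what is published. A provider who is paid per view gains from costly effort only if some consumers look for quality, and looking pays only if good content is neither absent nor ubiquitous. Which combinations of effort and selectivity can persist under this feedback?

Economic models have addressed the scarcity of attention~\cite{falkinger}, its effect on news quality~\cite{chensuen}, and its allocation by platforms~\cite{chenli}. Chujyo et al.~\cite{chujyo} posed the question as a two-population evolutionary game. Their main result determines the stable equilibria and the parameter regions in which each occurs. The proof examines every edge of the state space and evaluates a Jacobian at four corners, two edge points and two interior points. It then compares the resulting inequalities to obtain a collapse threshold. We know of no other proof of this result.

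We give a shorter argument, based on the two ways in which providers interact. While high-quality content is scarce, more of it favors both effort and selectivity. A small downward displacement from an equilibrium therefore cannot be undone. Once it is abundant, high-effort providers compete for views, and the equations become a predator--prey system in which active consumers prey on low-effort providers. In this range there is only one candidate for a stable state, and one inequality proves its stability.

The tools are classical. That a stable rest point must be a Nash equilibrium is part of the folk theorem of evolutionary game theory~\cite{hofbauer}. Invariant rectangles are a standard device for cooperative systems~\cite{smith}. Our Lyapunov function adapts Volterra's energy function, as used for predator--prey systems by Gatto and Rinaldi~\cite{gatto}, Goh~\cite{goh}, Hsu~\cite{hsu} and Harrison~\cite{harrison}, and we conclude with LaSalle's invariance argument~\cite{lasalle}. Our contribution is to show that these ideas replace the case analysis in this model. Each step is proved below, using only basic facts about ordinary differential equations.

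\section*{Results}

\subsection*{The attention economy model}

In the model of~\cite{chujyo}, each of $m$ providers produces one item and earns $r$ per view. A fraction $x$ of them pay $c_H$ to make the item high-quality, which raises its benefit to a viewer by $b=b_H-b_L$. Each of $n$ consumers views a fraction $\sigma$ of the items. A fraction $y$ of the consumers are active: they pay $c_A$ and view high-quality items first. The others view items at random. Throughout, $m,n,r,b,c_H,c_A>0$ and $0<\sigma<1$.

The state $(x,y)\in[0,1]^2$ evolves according to
\begin{equation}\label{eq:system}
\dot x=x(1-x)F(x,y),\qquad \dot y=y(1-y)G(x),
\end{equation}
where the payoff advantages of high effort and of active viewing are
\begin{equation}\label{eq:FG}
F(x,y)=\begin{cases}
rny\,\dfrac{1-\sigma}{1-x}-c_H, & x\le\sigma,\\[8pt]
rny\,\dfrac{\sigma}{x}-c_H, & x\ge\sigma,
\end{cases}
\qquad
G(x)=\begin{cases}
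bm(1-\sigma)x-c_A, & x\le\sigma,\\[4pt]
bm\sigma(1-x)-c_A, & x\ge\sigma.
\end{cases}
\end{equation}
An equilibrium is \emph{stable} if it is Lyapunov stable within the square, and \emph{unstable} otherwise. It is \emph{asymptotically stable} if it is stable and attracts all nearby states of the square.

\subsection*{Characterization of the stable equilibria}

Define
\begin{equation}\label{eq:star}
R=\frac{rn\sigma}{c_H},\qquad p=1-\frac{c_A}{bm\sigma},\qquad
x^*=\min\{p,R\},\qquad y^*=\frac{x^*}{R},
\end{equation}
and write $E^*=(x^*,y^*)$. In the range $x\ge\sigma$, searching stops paying at $x=p$, and effort stops paying at $x=R$ even if every consumer is active. The point $E^*$ corresponds to whichever limit is reached first.

\begin{theorem}
Let $m,n,r,b,c_H,c_A>0$ and $0<\sigma<1$. The system \eqref{eq:system} on $[0,1]^2$ has the following properties.
\begin{enumerate}
\item[(i)] The origin is asymptotically stable.
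\item[(ii)] If an equilibrium other than the origin is stable, then $x^*>\sigma$ and that equilibrium is $E^*$.
\item[(iii)] If $x^*>\sigma$, then $E^*$ is an asymptotically stable equilibrium.
\item[(iv)] If $x^*<\sigma$, then every trajectory with $x(0)<1$ and $y(0)<1$ converges to the origin.
\end{enumerate}
\end{theorem}

The proof is given in the Supplemental Materials. To recover the conditions in~\cite[Table 2]{chujyo}, note that $p<1$ and that
\begin{equation}
\begin{gathered}
p>\sigma\iff bm\sigma(1-\sigma)>c_A,\qquad\quad R>\sigma\iff c_H<rn,\\
R<p\iff \frac{c_A}{bm\sigma}+\frac{rn\sigma}{c_H}<1 .
\end{gathered}
\end{equation}
The boundary conditions of that table are thus $\sigma<R<p$, and its coexistence conditions are $\sigma<p<R$. Table~\ref{tab:summary} shows the resulting classification. It includes the case $R=p>\sigma$, which the strict inequalities of~\cite{chujyo} leave out. There the two equilibria coincide and remain asymptotically stable.

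\begin{table}[ht]
\centering
\caption{The asymptotically stable equilibria. Every other equilibrium is unstable.}
\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\toprule
Type & Location & Condition\\
\midrule
Collapse & $(0,0)$ & always\\
Boundary & $E^*=(R,1)$ & $\sigma<R\le p$\\
Coexistence & $E^*=(p,\,p/R)$ & $\sigma<p<R$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Determinants of collapse}

By (i)--(iii), the origin is the only stable equilibrium exactly when
\begin{equation}\label{eq:collapse}
c_A\ge bm\sigma(1-\sigma)\qquad\text{or}\qquad c_H\ge rn .
\end{equation}
The first inequality gives the collapse threshold of~\cite{chujyo}. The second shows that weak rewards can also force collapse, however cheap it is to search.

If either inequality is strict, (iv) shows that the basin of the origin contains $[0,1)^2$. It can be no larger, because the edges $x=1$ and $y=1$ are invariant. For $c_A>bm\sigma(1-\sigma)$, global convergence is asserted in the main text of~\cite{chujyo}, whose appendix shows that no second equilibrium is stable. Part (iv) proves the assertion, with the necessary exception of those two edges. Unstable equilibria may remain on them, such as $(R,1)$ when $\sigma<R<1$.

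\section*{Discussion}

The three regimes are governed by the single number $\min\{p,R\}$. A stable state with high-quality content exists precisely when this number exceeds the attention capacity, so that active consumers can fill their attention with high-quality items. Whether that state is of boundary or coexistence type records only which term attains the minimum. This is why one calculation suffices for both.

The argument for $x\le\sigma$ uses the monotonicity of the payoff advantages and never locates the unstable equilibria. It therefore also applies on the switching line $x=\sigma$, where the vector field is not smooth. When $x^*>\sigma$, the Lyapunov function gives an explicit part of the basin of $E^*$. We do not determine the full basins in that case; they are explored numerically in~\cite{chujyo}.

\section*{Material and Methods}

\subsection*{Replicator formulation}

Equations \eqref{eq:system}--\eqref{eq:FG} are Eqs.~(6)--(8) of~\cite{chujyo}, and they can be read directly from the model. Passive consumers favor neither type of item. An active consumer views a given high-quality item with probability $\min\{1,\sigma/x\}$ and a given low-quality item with probability $\max\{0,(\sigma-x)/(1-x)\}$. Multiplying the difference by $rny$ and subtracting $c_H$ gives $F$. An active consumer sees $m\min\{x,\sigma\}$ high-quality items, whereas a passive one sees $m\sigma x$ on average. Multiplying this difference by $b$ and subtracting $c_A$ gives $G$.

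The functions $F$ and $G$ are Lipschitz on the square. Solutions are therefore unique, and the square and each of its edges are invariant in both directions of time. With $\beta=bm\sigma$, three properties follow from \eqref{eq:FG}.
\begin{enumerate}
\item[(P1)] For $x\le\sigma$, the function $G$ is strictly increasing. In the same range, $F$ is nondecreasing in both variables, and strictly increasing in $x$ when $y>0$.
\item[(P2)] Everywhere, $F(x,y)\le rny-c_H$ and $G(x)\le G(\sigma)=\beta(p-\sigma)$. Moreover, $G(0)=G(1)=-c_A$.
\item[(P3)] For $x\ge\sigma$, we have $F=c_H(Ry-x)/x$ and $G=\beta(p-x)$, so that
\begin{equation}\label{eq:right}
\dot x=c_H(1-x)(Ry-x),\qquad \dot y=\beta y(1-y)(p-x).
\end{equation}
\end{enumerate}
As in the appendix of~\cite{chujyo}, we have set aside $\sigma=1$. In that case $\dot x=-c_Hx(1-x)$ and $\dot y=-c_Ay(1-y)$, so the origin is the only stable equilibrium and attracts $[0,1)^2$.

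\clearpage
\appendix
\section*{Supplemental Materials}

\section{Two Properties of the Replicator Dynamics}

\begin{lemma}\label{lem:decay}
(a) If $x(0)<1$ and $F$ eventually stays below a negative constant along the trajectory, then $x(t)\to0$. The same holds for $y$ and $G$.

(b) If $x(0),y(0)<1$ and one coordinate tends to $0$, then so does the other.
\end{lemma}

\begin{proof}
(a) Either $x\equiv0$, or $\frac{d}{dt}\log\frac{x}{1-x}=F$ and the logarithm tends to $-\infty$. The argument for $y$ is identical.

(b) If $x\to0$, then $G\to-c_A$. If $y\to0$, then $F\le rny-c_H\to-c_H$. In either case (a) applies.
\end{proof}

\begin{lemma}\label{lem:box}
Let $0<a\le\sigma$ and $0<d\le1$. Suppose that $F(a,d)<0$, and that $G(a)<0$ or $d=1$. Then every trajectory starting in $Q=[0,a]\times[0,d]$ stays in $Q$ and has $x(t)\to0$.
\end{lemma}

\begin{proof}
By (P1), $F\le F(a,d)<0$ and $G\le G(a)$ on $Q$. Hence $\dot x<0$ on the right side of $Q$, and $\dot y<0$ on the top side if $d<1$. Every other side lies in an invariant edge of the square. No trajectory can therefore leave $Q$, and Lemma~\ref{lem:decay}(a) gives $x(t)\to0$.
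\end{proof}

\section{Stability of the Equilibria}

\subsection{The Collapse Equilibrium: Proof of (i)}

Since $F(0,0)<0$ and $G(0)<0$, Lemma~\ref{lem:box} applies to $[0,a]^2$ for every small $a>0$. A trajectory starting in this square stays there and has $x\to0$. By Lemma~\ref{lem:decay}(b), it also has $y\to0$. \qed

\subsection{Exclusion of All Other Equilibria: Proof of (ii)}

Let $e=(x_e,y_e)\ne(0,0)$ be a stable equilibrium. Then
\begin{equation}\label{eq:nash}
x_e>0\ \Longrightarrow\ F(e)\ge0,\qquad\quad y_e>0\ \Longrightarrow\ G(x_e)\ge0 .
\end{equation}
Indeed, if $x_e>0$ and $F(e)<0$, stability keeps some trajectory with $x(0)<1$ in the neighborhood of $e$ where $x>x_e/2$ and $F<F(e)/2$. This contradicts Lemma~\ref{lem:decay}(a). The second implication is proved in the same way.

As $F(x,0)=-c_H$, the first implication rules out $y_e=0$. The second then gives $G(x_e)\ge0$, so $0<x_e<1$ by (P2). The equilibrium equations thus reduce to
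\begin{equation}\label{eq:rest}
F(e)=0,\qquad (1-y_e)\,G(x_e)=0 .
\end{equation}

Suppose that $x_e\le\sigma$. By (P1) and \eqref{eq:rest}, Lemma~\ref{lem:box} applies with $d=y_e$ and any $a\in(0,x_e)$. The trajectory from $(a,y_e)$ then has $x\to0$, however close $a$ is to $x_e$. This contradicts stability.

Hence $x_e>\sigma$. By (P3), the relations $F(e)=0$ and $G(x_e)\ge0$ read
\[
x_e=Ry_e\le R,\qquad x_e\le p .
\]
By the second equation in \eqref{eq:rest}, one of these two inequalities is an equality. Therefore $x^*=x_e>\sigma$ and $e=E^*$. \qed

\subsection{Boundary and Interior Equilibria Together: Proof of (iii)}

Let $x^*>\sigma$. By \eqref{eq:star}, we have $x^*<1$, $0<y^*\le1$ and $Ry^*=x^*$, and
\begin{equation}\label{eq:alt}
\text{either}\quad p=x^*,\qquad\text{or}\quad p>x^*\ \text{ and }\ y^*=1 .
\end{equation}
Thus $E^*$ is an equilibrium of \eqref{eq:right}. Put $I=(0,1)\cup\{y^*\}$. On the set $U=(\sigma,1)\times I$, which is open in the square, define
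\begin{equation}
V(x,y)=\frac1{c_H}\int_{x^*}^{x}\frac{s-x^*}{1-s}\,ds
+\frac R\beta\int_{y^*}^{y}\frac{s-y^*}{s(1-s)}\,ds .
\end{equation}
When $y^*=1$ the second integral equals $-\log y$, so $V$ is smooth on $U$ in every case. Both terms are nonnegative, and $V$ vanishes only at $E^*$. Along \eqref{eq:right},
\begin{equation}\label{eq:Vdot}
\begin{aligned}
\dot V&=(x-x^*)(Ry-x)+R(y-y^*)(p-x)\\
&=-(x-x^*)^2+R(y-y^*)(p-x^*)\ \le\ -(x-x^*)^2 .
\end{aligned}
\end{equation}
The second equality uses $Ry-x=R(y-y^*)-(x-x^*)$, and the inequality uses \eqref{eq:alt}.

The first term of $V$ tends to some $c_0>0$ as $x\to\sigma$, and to $+\infty$ as $x\to1$. The second tends to $+\infty$ at each endpoint of $I$ that is not in $I$. For $0<c<c_0$, the sets $K_c=\{(x,y)\in U: V\le c\}$ are therefore compact neighborhoods of $E^*$ in the square, and they shrink to $E^*$ as $c\to0$. By \eqref{eq:Vdot} they are forward invariant, so $E^*$ is stable.

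A trajectory in $K_c$ approaches its $\omega$-limit set, which is a nonempty invariant subset of $K_c$. Since $V$ is monotone along the trajectory, it is constant on that set. By \eqref{eq:Vdot}, every solution in the set has $x\equiv x^*$. It then has $\dot x\equiv0$, and \eqref{eq:right} gives $y\equiv y^*$. Hence every trajectory in $K_c$ converges to $E^*$. \qed

\paragraph{Remark.}
The linear stability found in~\cite{chujyo} is not needed above, but it is also quickly recovered. The Jacobian at the origin is $\operatorname{diag}(-c_H,-c_A)$. For $x^*>\sigma$, \eqref{eq:right} and \eqref{eq:alt} give the Jacobian at $E^*$ as
\[
\begin{bmatrix}
-c_H(1-x^*) & c_HR(1-x^*)\\
-\beta y^*(1-y^*) & -\beta(p-x^*)
\end{bmatrix}.
\]
The entries of the second row are nonpositive, and both vanish only if $p=R$. For $p\ne R$ the trace is thus negative and the determinant positive, so local convergence is exponential.

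\section{The Collapse Regime: Proof of (iv)}

Let $x(0),y(0)<1$ and $\min\{p,R\}<\sigma$. If $p<\sigma$, then (P2) gives $G\le\beta(p-\sigma)<0$ on the whole square. If $R<\sigma$, it gives $F\le rn-c_H<0$ on the whole square. In either case one coordinate tends to $0$ by Lemma~\ref{lem:decay}(a), and the other follows by Lemma~\ref{lem:decay}(b). \qed

\end{document}
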